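# Attainable convergence bounds for tuning-free constrained convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Metel and Takeda showed that $K$ iterations of weighted dual averages give objective gap and constraint violation $O(L(1+W)^3/\sqrt K)$ on constrained convex problems. Here $W$ is the initial distance to a primal-dual solution and $L$ is a local Lipschitz constant. We determine how far this can be improved by first-order methods that are given only a starting point and the number of oracle calls. Among dimension-free bounds, the best exponent of $1+W$ is the golden ratio $(1+\sqrt5)/2$. More generally, we consider bounds that are monotone and of polynomial growth in the primal distance and the multiplier, and characterize exactly which are attainable for sufficiently large $K$. The lower bounds allow randomization, and the matching methods are deterministic.

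## 1 Introduction

We study the problem

$$
\min_{x\in\mathbb R^d} f(x)\quad\text{s.t.}\quad f_i(x)\le 0\ \ (i=1,\dots,n),\qquad h_i(x)=0\ \ (i=1,\dots,p), \tag{1}
$$

with $f$ and the $f_i$ convex and the $h_i$ affine. Neither differentiability nor global Lipschitz continuity is required. Our aim is to identify the convergence guarantees available to a *tuning-free* method, whose only inputs are a starting point $x_0$ and a number $K$ of oracle calls.

Let $R$ be the distance from $x_0$ to an optimal solution, $\lambda^*$ the $\ell_1$ norm of an optimal multiplier, and $W=(R^2+\lambda^{*2})^{1/2}$. Metel and Takeda [9, Theorem 1] analyzed Nesterov's method of weighted dual averages [11] on (1). With the multiplier initialized at zero, their bounds on the objective gap and the constraint violation are

$$
O\big(L(1+W)^3/\sqrt K\big),
$$

where $L$ is a Lipschitz constant on the ball of radius $W+1$ around the solution. The dependence on $K$ is optimal, but the classical lower bound [10] is only linear in $R$. We prove that the best possible exponent of $1+W$ is $\varphi=(1+\sqrt5)/2$. It is attained for every $K$, with the same $L$ (Corollary 1 and Theorem 4).

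This exponent comes from a general trade-off. Put $r=\max(1,R)$ and $\mu=\max(1,\lambda^*)$, and let $A$ and $B$ be monotone functions of polynomial growth in the sense of Section 2. Theorem 3 shows that some tuning-free method has gap $O(LA(r,\mu)/\sqrt K)$ and violation $O(LB(r,\mu)/\sqrt K)$, in all dimensions and for all $K\ge K_0(r,\mu)$, if and only if there is $c>0$ with

$$
B(r,1)\ge c\,r\qquad\text{and}\qquad A(r,1)+\mu B(1,\mu)\ge c\,r\mu\qquad\text{for all }r,\mu\ge1. \tag{2}
$$

For example, a violation bound linear in the multiplier forces a gap bound quadratic in $R$, even on problems whose multiplier is zero.

For constrained problems, better guarantees are known when more input is allowed. Polyak's switching method [14] has both errors $O(LR/\sqrt K)$ if its tolerance is chosen of that order. Nesterov's switching method for unbounded sets [12] also takes a tolerance. The parameter-free methods of Deng, Lan and Lin [5] take a target accuracy and require either the optimal value or a bounded domain. We know of no earlier tuning-free bound for (1) with an exponent below two for both errors.

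Without functional constraints, global Lipschitz continuity can be dropped [6, 11]. For Lipschitz objectives, an unknown distance costs at most a logarithmic factor [8], and even a doubly logarithmic one [2]. Polynomial costs of adaptation are known for stochastic oracles when both the distance and the gradient bound are unknown [3]; see also [7]. Our lower bound shares with those works the device of two indistinguishable problems that demand different guarantees, but its oracle is exact and its Lipschitz constant is known. We match it with a form of dual averaging in which the primal and dual updates use a function and its inverse.

## 2 Preliminaries

We keep the hypotheses of [9].

**Assumptions 1.**

1. The functions $f$ and $f_i$ are convex and finite on $\mathbb R^d$, and the $h_i$ are affine.
2. Some feasible point satisfies all inequality constraints strictly.
3. The minimum in (1) is attained at a point $x^*$, with value $f^*$.

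Norms are Euclidean and $t_+=\max(t,0)$. The violation of a point is

$$
\overline f(x):=\max\big(0,f_1(x),\dots,f_n(x),|h_1(x)|,\dots,|h_p(x)|\big).
$$

Compared with [9] we include $0$ in the maximum, so that $\overline f\ge0$ and $\overline f(x^*)=0$ also hold when $p=0$. Assumptions 1 give strong duality and an optimal dual solution. Its $\ell_1$ norm $\lambda^*$ satisfies

$$
f(x)-f^*\ge-\lambda^*\overline f(x)\qquad\text{for all }x\in\mathbb R^d. \tag{3}
$$

We use the notation

$$
R=\|x_0-x^*\|,\qquad W=\sqrt{R^2+\lambda^{*2}},\qquad r=\max(1,R),\qquad \mu=\max(1,\lambda^*).
$$

Thus $W$ is the quantity $\|w_0-w^*\|$ of [9] for $w_0=[x_0;0]$. Let $L$ be a Lipschitz constant of $f$ and $\overline f$ on the closed ball of radius $W+1$ around $x^*$. It exists because the functions are convex and finite, and it bounds their subgradients in the interior of this ball.

An oracle call at $x$ returns $f(x)$, $\overline f(x)$ and subgradients $g(x)\in\partial f(x)$ and $\overline g(x)\in\partial\overline f(x)$. Guarantees must hold for every choice of subgradients. A *method* receives $x_0$ and $K$, makes at most $K$ calls, and returns a point $\bar x$. It may be randomized, and its computation and memory are unrestricted. Its errors on a problem $P$ are

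$$
\operatorname{gap}(P)=\mathbb E\,[f(\bar x)-f^*],\qquad \operatorname{viol}(P)=\mathbb E\,\overline f(\bar x).
$$

A *factor* is a function $A:[1,\infty)^2\to(0,\infty)$ that is nondecreasing in each argument and, for some $\beta\ge1$, satisfies

$$
A(tr,t\mu)\le t^\beta A(r,\mu)\qquad\text{for all }t,r,\mu\ge1. \tag{4}
$$

Sums, products and maxima of nonnegative powers of $r$, $\mu$, $1+\log r$ and $1+\log\mu$ are factors. A pair of factors $(A,B)$ is *attainable* if there are a method, a constant $C$ and a function $K_0$ such that

$$
\operatorname{gap}(P)\le \frac{CL\,A(r,\mu)}{\sqrt K},\qquad \operatorname{viol}(P)\le \frac{CL\,B(r,\mu)}{\sqrt K}
$$

for every problem satisfying Assumptions 1, in every dimension, whenever $K\ge K_0(r,\mu)$.

## 3 Lower complexity bound

Let $m=2K+1$. For $\sigma\in\{-1,1\}^m$ define

$$
\Gamma(y)=\max_{1\le i\le m}\sigma_iy_i,\qquad y\in\mathbb R^m.
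$$

This is a classical hard function [10], which we analyze by the string-guessing argument of [1].

To *scan* a vector $y$, examine its indices in order of decreasing $|y_i|$, breaking ties by index. Stop at the first $i$ with $\sigma_i=\operatorname{sign}(y_i)$, where $\operatorname{sign}(0)=1$. The scan *succeeds* if such an index exists. In that case

$$
\Gamma(y)=|y_i|\ge0\qquad\text{and}\qquad\sigma_ie_i\in\partial\Gamma(y).
$$

**Property 1.** *Let $\sigma$ be uniformly random. Suppose that, whenever the scan of a query succeeds at index $i$, the oracle's answer depends on $\sigma$ only through $(i,\sigma_i)$. Then with probability at least $1/2$, the scans of all queries and of the output succeed.*

*Proof.* Fix the random choices of the method. Up to and including the first failed scan, each scanned point is determined by the signs already examined. A sign examined for the first time therefore matches $\operatorname{sign}(y_i)$ with conditional probability $1/2$.

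Each successful scan contains one match. If one of the at most $K+1$ scans fails, then by the first failure all $m$ signs have been examined, and at most $K$ of their first examinations were matches. The probability of this is at most that of seeing no more than $K$ heads in $2K+1$ fair tosses, which is $1/2$. ∎

We now construct two problems with the same objective. In one of them the starting point is optimal, and the objective can be lowered only by violating the constraint. In the other, a distant feasible point minimizes the objective over the whole space.

**Theorem 1.** *Fix a method, $R>0$, $\lambda\ge1$ and $K\ge\lambda^2$, and let $x_0=0\in\mathbb R^{2K+2}$. There are problems $P_1,P_2,P_3$ satisfying Assumptions 1, each with one inequality constraint and globally $\sqrt2$-Lipschitz functions, with the following properties. The pair $(\|x_0-x^*\|,\lambda^*)$ equals $(R,0)$ for $P_1$ and $P_3$ and equals $(0,\lambda)$ for $P_2$, and*

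$$
\operatorname{gap}(P_1)+\lambda\operatorname{viol}(P_2)\ge\frac{\lambda R}{4\sqrt K},\qquad \operatorname{viol}(P_3)\ge\frac{R}{4\sqrt K}. \tag{5}
$$

*Proof.* Write $x=(t,y)\in\mathbb R\times\mathbb R^m$ and set

$$
\delta=\frac{R}{\sqrt{m+\lambda^2}}\ge\frac{R}{2\sqrt K}.
$$

Both $P_1$ and $P_2$ have the objective $f(t,y)=\max(-t,-\lambda\delta)$. Their constraints are

$$
P_1:\ \ \frac t\lambda+\max(\Gamma(y),-\delta)\le0,\qquad\qquad P_2:\ \ \frac t\lambda+\max(\Gamma(y),0)\le0 .
$$

These functions are $\sqrt2$-Lipschitz, and $(-1,0)$ is strictly feasible in both problems.

In $P_1$, the point $x^*=(\lambda\delta,-\delta\sigma)$ is feasible, has norm $R$, and minimizes $f$ over the whole space. Hence $f^*=-\lambda\delta$ and $\lambda^*=0$. In $P_2$, the origin is feasible with objective value $0$, and $f+\lambda f_1\ge0$ everywhere. Hence $x^*=0$ and $\lambda^*=\lambda$.

When the scan of $y$ succeeds at $i$, both constraints have the value $t/\lambda+|y_i|$ and the subgradient $(1/\lambda,\sigma_ie_i)$. Let both oracles return this vector as $\overline g$ when that value is positive, and $0$ otherwise. Let them also use the same subgradient of $f$, chosen independently of $\sigma$.

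Run the method on both problems with the same random choices and a uniformly random $\sigma$. By Property 1, with probability at least $1/2$ the runs coincide and return the same point $(t,y)$. Its gap in $P_1$ is at least $\lambda\delta-t$, and its violation in $P_2$ is at least $t/\lambda$. The gap in $P_1$ and the violation in $P_2$ are never negative. It follows that

$$
\mathbb E_\sigma\big[\operatorname{gap}(P_1)+\lambda\operatorname{viol}(P_2)\big]\ge\frac{\lambda\delta}2 ,
$$

and some fixed $\sigma$ gives the first inequality of (5).

For $P_3$, take $f=0$ and $f_1(t,y)=\Gamma(y)+R/\sqrt m$, with subgradients again chosen by the scan. The point $x^*=(0,-R\sigma/\sqrt m)$ is optimal with multiplier $0$, and $2x^*$ is strictly feasible. By Property 1, the output has violation at least $R/\sqrt m$ with probability at least $1/2$. Since $m\le4K$, some fixed $\sigma$ gives the second inequality. ∎

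**Corollary 1.** *For every method, every $\lambda\ge1$ and every $K\ge\lambda^2$, there is a problem in $\mathbb R^{2K+2}$ satisfying Assumptions 1, with $L=\sqrt2$ and $W\in\{\lambda,\lambda^\varphi\}$, on which*

$$
\max\big(\operatorname{gap}(P),\operatorname{viol}(P)\big)\ge\frac{W^\varphi}{8\sqrt K}.
$$

*Proof.* Take $R=\lambda^\varphi$ in Theorem 1. Since $\varphi^2=\varphi+1$, we have $\lambda R=R^\varphi$. By (5), either $\operatorname{gap}(P_1)\ge R^\varphi/(8\sqrt K)$ or $\operatorname{viol}(P_2)\ge\lambda^\varphi/(8\sqrt K)$. Finally, $W=R$ in $P_1$ and $W=\lambda$ in $P_2$. ∎

## 4 Linked dual method

A *link of order* $\beta\ge1$ is a function $v:[1,\infty)\to[1,\infty)$ with $v(1)=1$ and

$$
t^{1/\beta}v(s)\le v(ts)\le t^\beta v(s)\qquad\text{for all }s,t\ge1. \tag{6}
$$

A link is a continuous increasing bijection, and $v^{-1}$ also satisfies (6). The main examples are $v(s)=s^b$ with $b>0$. The link selects the desired guarantee and does not depend on the problem.

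Like the method in [9], Algorithm 1 accumulates normalized subgradients and violations and returns a weighted average. It uses $v$ to set the primal displacement and $v^{-1}$ to set the multiplier. The separate treatment of direction and magnitude follows [4]. The logarithmic update is adapted from coin betting [13], and potentials of power type appear in [8].

> **Algorithm 1** (Linked dual averages)
>
> **Input:** $x_0$, $K$, and a link $v$ of order $\beta$. Set $\gamma=\frac1{4\beta\sqrt K}$, $s_0=0$, $z_0=0$, $q_0=\lambda_0=1$.
>
> **For** $k=0,\dots,K-1$:
>
> 1. $u_k=s_k/\sqrt{\|s_k\|^2+\lambda_k^2}$ and $x_k=x_0-v(\max(\lambda_k,z_k))\,u_k$.
> 2. $\ell_k=\max\big(\|g(x_k)\|,\|\overline g(x_k)\|,\overline f(x_k)\big)$. If $\ell_k=0$, return $x_k$.
> 3. $\alpha_k=\gamma/\ell_k$, $\ G_k=\alpha_k\big(g(x_k)+\lambda_k\overline g(x_k)\big)$ and $s_{k+1}=s_k+G_k$.
> 4. $z_{k+1}=z_k+\frac{\lambda_k}\beta\log\big(1+\frac{\beta}{\lambda_k}\langle u_k,G_k\rangle\big)$.
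> 5. $q_{k+1}=q_k+2^{-\beta-3}\alpha_k\overline f(x_k)$ and $\lambda_{k+1}=v^{-1}(q_{k+1})$.
>
> **Return** $\bar x=\sum_k\alpha_kx_k\big/\sum_k\alpha_k$.

If $\ell_k=0$, then $x_k$ is feasible and minimizes $f$, so it is optimal. We assume below that this does not occur. Sums in this section run over $k=0,\dots,K-1$.

The sequences $q_k$ and $\lambda_k$ are nondecreasing. Write $\Lambda=\lambda_K$, $Q=q_K=v(\Lambda)$ and $a_k=\langle u_k,G_k\rangle$. Since $\lambda_k\ge1$,

$$
|a_k|\le\|G_k\|\le 2\gamma\lambda_k=\frac{\lambda_k}{2\beta\sqrt K}. \tag{7}
$$

In particular, the logarithm in step 4 is defined. We first show that the scalar $z_K$ controls the accumulated subgradients.

**Property 2.** $\ \|s_K\|\le z_K+2\Lambda$.

*Proof.* Let $\rho_k=\sqrt{\|s_k\|^2+\lambda_k^2}$. The triangle inequality and the concavity of the square root give

$$
\rho_{k+1}\le\sqrt{\rho_k^2+2\langle s_k,G_k\rangle+\|G_k\|^2}+\lambda_{k+1}-\lambda_k\le\rho_k+a_k+\frac{\|G_k\|^2}{2\lambda_k}+\lambda_{k+1}-\lambda_k .
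$$

Summing, and using $\rho_0=\lambda_0$ and (7), we obtain $\|s_K\|\le\sum_ka_k+\frac98\Lambda$.

Next, $\log(1+y)\ge y-y^2$ for $|y|\le1/2$. Together with (7), this gives $z_{k+1}\ge z_k+a_k-\lambda_k/(4\beta K)$. Hence $\sum_ka_k\le z_K+\Lambda/4$, and the claim follows. ∎

**Property 3.** $\ \displaystyle\sum_k\langle G_k,x_k-x^*\rangle\le r\,v^{-1}(r)+2r\Lambda+3\Lambda Q$.

*Proof.* For real $t$ and $z$, define

$$
\psi_k(t)=v(\max(\lambda_k,t)),\qquad\Psi_k(z)=\int_0^z\psi_k(t)\,dt .
$$

By (6), for $h\ge0$,

$$
\psi_k(t+h)\le(1+h/\lambda_k)^\beta\psi_k(t)\le e^{\beta h/\lambda_k}\psi_k(t).
$$

Equivalently, $\psi_k(t+h)\ge e^{\beta h/\lambda_k}\psi_k(t)$ for $h\le0$. For either sign of $z_{k+1}-z_k$, it follows that

$$
\Psi_k(z_{k+1})-\Psi_k(z_k)\le\psi_k(z_k)\int_0^{z_{k+1}-z_k}e^{\beta h/\lambda_k}\,dh=\psi_k(z_k)\,a_k=-\langle G_k,x_k-x_0\rangle ,
$$

where the equalities use steps 4 and 1.

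The function $\psi_{k+1}-\psi_k$ takes values in $[0,q_{k+1}-q_k]$ and vanishes on $[\Lambda,\infty)$. Thus $\Psi_{k+1}(z)\le\Psi_k(z)+\Lambda(q_{k+1}-q_k)$ for every real $z$. Telescoping gives

$$
\sum_k\langle G_k,x_k-x_0\rangle\le-\Psi_K(z_K)+\Lambda Q .
$$

By Property 2, $\langle s_K,x_0-x^*\rangle\le r(z_K+2\Lambda)$. Adding the two inequalities,

$$
\sum_k\langle G_k,x_k-x^*\rangle\le\int_0^{z_K}\big(r-\psi_K(t)\big)\,dt+2r\Lambda+\Lambda Q .
$$

If $z_K\ge0$, the integral is at most $r\,v^{-1}(r)$, because the integrand is at most $r$ and is nonpositive for $t\ge v^{-1}(r)$. If $z_K<0$, the integral equals $|z_K|(Q-r)$. This is at most $2\Lambda Q$, since Property 2 gives $z_K\ge-2\Lambda$. ∎

The iterates may leave the ball on which $L$ is defined. The next property shows that any subgradient longer than $L$ yields extra progress.

**Property 4.** *For every $x\in\mathbb R^d$,*

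$$
\begin{aligned}
\langle g(x),x-x^*\rangle&\ge f(x)-f^*+(\|g(x)\|-L)_+,\\
\langle\overline g(x),x-x^*\rangle&\ge\overline f(x)+(\|\overline g(x)\|-L)_+ .
\end{aligned}
$$

*Proof.* If $\|g(x)\|\le L$, the first claim is the subgradient inequality. Otherwise, set $y=x^*+g(x)/\|g(x)\|$. Then

$$
f^*+L\ge f(y)\ge f(x)+\langle g(x),x^*-x\rangle+\|g(x)\| .
$$

The same argument applies to $\overline f$, since $\overline f(x^*)=0$. ∎

**Theorem 2.** *For each $\beta\ge1$ there is a constant $C_\beta$ with the following property. Under Assumptions 1, if $v$ is a link of order $\beta$ and*

$$
\sqrt K\ge C_\beta\big(r\,v^{-1}(r)+\mu\,v(\mu)\big),
$$

*then the output of Algorithm 1 satisfies*

$$
f(\bar x)-f^*\le\frac{C_\beta L\,r\,v^{-1}(r)}{\sqrt K},\qquad\overline f(\bar x)\le\frac{C_\beta L\,(r+v(\mu))}{\sqrt K}.
$$

*Proof.* We write $\lesssim$ for inequality up to a constant depending only on $\beta$. Define

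$$
H=\sum_k\alpha_k,\qquad D=\sum_k\alpha_k\big(f(x_k)-f^*\big),\qquad U=\sum_k\alpha_k\overline f(x_k),
$$

$$
E=\sum_k\alpha_k\big(\max(\|g(x_k)\|,\|\overline g(x_k)\|)-L\big)_+ .
$$

By Jensen's inequality, the gap is at most $D/H$ and the violation is at most $U/H$. We bound $D$, $U$ and $H$ in turn.

Since $\alpha_k\overline f(x_k)\le\gamma\le1$, the ratio $t=q_{k+1}/q_k$ lies in $[1,2]$. By (6), $\lambda_{k+1}\le t^\beta\lambda_k$, and by convexity $t^{1+\beta}-1\le2^{1+\beta}(t-1)$. Therefore

$$
\lambda_{k+1}q_{k+1}-\lambda_kq_k\le2^{1+\beta}\lambda_k(q_{k+1}-q_k)=\tfrac14\lambda_k\alpha_k\overline f(x_k).
$$

Summing this inequality, and using Property 4 and $\lambda_k\ge1$,

$$
\sum_k\langle G_k,x_k-x^*\rangle\ge D+E+\sum_k\lambda_k\alpha_k\overline f(x_k)\ge D+E+4(\Lambda Q-1).
$$

Comparison with Property 3 gives $D+E+\Lambda Q\le5r\,v^{-1}(r)+2r\Lambda$. If $Q\ge4r$, then $2r\Lambda\le\Lambda Q/2$. Otherwise $\Lambda\le v^{-1}(4r)$. In both cases,

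$$
D+E+\tfrac12\Lambda Q\le7r\,v^{-1}(4r). \tag{8}
$$

In particular, $D\lesssim r\,v^{-1}(r)$.

Step 5 gives $U\le2^{\beta+3}Q$, so (3) implies

$$
D\ge-\lambda^*U\ge-2^{\beta+3}\mu Q. \tag{9}
$$

If $\Lambda<2^{\beta+5}\mu$, then $Q=v(\Lambda)\lesssim v(\mu)$. Otherwise, (8) and (9) give $Q\,v^{-1}(Q)=\Lambda Q\le28r\,v^{-1}(4r)$, which forces $Q\le28r$. Thus

$$
U\lesssim Q\lesssim r+v(\mu).
$$

It remains to bound $H$ from below. Summing the identities $\gamma=\alpha_k\ell_k$ yields

$$
\frac{\sqrt K}{4\beta}\le LH+E+U .
$$

We have $r\mu\le r\,v^{-1}(r)+\mu\,v(\mu)$, because either $r\le v(\mu)$ or $\mu\le v^{-1}(r)$. Hence (8) and (9) give

$$
E+U\lesssim r\,v^{-1}(r)+\mu Q\lesssim r\,v^{-1}(r)+\mu\,v(\mu).
$$

For large enough $C_\beta$, the condition on $K$ therefore implies $LH\ge\sqrt K/(8\beta)$. Both claims follow. ∎

Algorithm 1 does not use objective values. Moreover, the proof uses the Lipschitz property only on the unit ball around $x^*$. We can now characterize the attainable bounds.

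**Theorem 3.** *A pair of factors $(A,B)$ is attainable if and only if (2) holds for some $c>0$. Every attainable pair is attained by Algorithm 1 with a suitable link.*

*Proof.* Suppose $(A,B)$ is attainable with constant $C$. Given $r,\mu\ge1$, apply Theorem 1 with $R=r$, $\lambda=\mu$ and $K\ge\max(\mu^2,K_0(r,1),K_0(1,\mu))$. This gives (2) with $c=1/(4\sqrt2\,C)$.

Conversely, assume (2), and choose $\beta$ so that both factors satisfy (4). Define

$$
\tilde v(s)=\inf_{t\ge1}t^{-1/\beta}B(1,ts),\qquad s\ge1 .
$$

Then $\tilde v(s)\le B(1,s)$. The function $s^{-1/\beta}\tilde v(s)=\inf_{s'\ge s}s'^{-1/\beta}B(1,s')$ is nondecreasing. Also $\tilde v(ts)\le t^\beta\tilde v(s)$, by (4) and monotonicity. So $\tilde v$ satisfies (6).

Apply the second inequality of (2) at $(t^{1/\beta}r,\,ts)$ and use $A(t^{1/\beta}r,1)\le tA(r,1)$. Dividing by $t^{1+1/\beta}$ and taking the infimum over $t\ge1$ gives

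$$
A(r,1)+s\,\tilde v(s)\ge c\,rs\qquad\text{for all }r,s\ge1. \tag{10}
$$

Thus $\tilde v(s)>0$ for large $s$, and so $\kappa:=\tilde v(1)>0$ by (6). Hence $v=\tilde v/\kappa$ is a link. It satisfies

$$
r+v(\mu)\le(1/c+1/\kappa)\,B(r,\mu).
$$

Finally, put $T=\max(1,2\kappa/c)$ and $s=v^{-1}(r)$. Applying (10) at $(Tr,s)$,

$$
T^\beta A(r,\mu)\ge A(Tr,1)\ge(cT-\kappa)\,rs\ge\kappa\,r\,v^{-1}(r).
$$

Theorem 2 now shows that $(A,B)$ is attained. ∎

**Corollary 2.** *Let $a,a',b,b'\ge0$.*

1. *Bounds of order $L(1+W)^a/\sqrt K$ on the gap and $L(1+W)^b/\sqrt K$ on the violation are attainable together if and only if $b\ge1$ and $(a-1)b\ge1$.*
2. *The pair $A=r^a\mu^{a'}$, $B=r^{b'}\mu^b$ is attainable if and only if $b'\ge1$ and $(a-1)b\ge1$.*

*Proof.* Since $\max(r,\mu)\le1+W\le3\max(r,\mu)$, the first part concerns the factors $\max(r,\mu)^a$ and $\max(r,\mu)^b$. The first condition in (2) is equivalent to $b\ge1$ in part 1 and to $b'\ge1$ in part 2.

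In both parts, the second condition reads $r^a+\mu^{1+b}\ge c\,r\mu$. Taking $r=\max(1,2/c)\,\mu^b$ and letting $\mu\to\infty$ shows that this requires $ab\ge1+b$. Conversely, suppose $ab\ge1+b$. If $r\le\mu^b$, then $r\mu\le\mu^{1+b}$. Otherwise $r\mu\le r^{1+1/b}\le r^a$. ∎

For $a=b$, the condition in part 1 becomes $a\ge\varphi$. In part 2 the exponent $a'$ plays no role, so letting the gap bound depend on the multiplier gains nothing. Taking $r=\mu^2$ in (2) also shows that $L(1+R)(1+\lambda^*)/\sqrt K$ is not attainable for both errors, even with polylogarithmic factors in $r$ and $\mu$.

## 5 Two-stage method

Theorem 2 requires $K$ to be large, whereas [9, Theorem 1] holds for every $K$. Algorithm 2 removes this restriction for the exponent $\varphi$. Its first stage takes normalized quadratic penalty steps and produces lower estimates of $L$ and $W+1$. Its second stage is the switching method [14], with a tolerance computed from these estimates.

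> **Algorithm 2** (Two-stage method)
>
> **Input:** $x_0$ and $N\ge1$. Set $\eta=\frac1{2\sqrt N}$.
>
> **Stage 1.** For $k=0,\dots,N-1$:
>
> 1. $\ell_k=\max(\|g(x_k)\|,\|\overline g(x_k)\|)$. If $\ell_k=0$, return $x_k$.
> 2. $d_k=\overline f(x_k)/\ell_k$ and $x_{k+1}=x_k-\big(\eta\,g(x_k)+\frac12d_k\,\overline g(x_k)\big)/\ell_k$.
>
> Set $\hat L=N/\sum_{k<N}\ell_k^{-1}$, $\ \hat x=\frac{\hat L}N\sum_{k<N}x_k/\ell_k$ and $\hat W=\max\big(1,\frac12\|x_N-x_0\|\big)$.
>
> **Stage 2.** Set $\epsilon=\hat L\hat W^\varphi/\sqrt N$ and $y_0=x_0$. For $k=0,\dots,N-1$:
>
> 1. $p_k=g(y_k)$ if $\overline f(y_k)\le\epsilon$, and $p_k=\overline g(y_k)$ otherwise.
> 2. $y_{k+1}=y_k-\epsilon\,p_k/\|p_k\|^2$, or $y_{k+1}=y_k$ if $p_k=0$.
>
> **Return** a point $\bar x$ of least objective value in $\{\hat x\}\cup\{y_k:k<N,\ \overline f(y_k)\le\epsilon\}$.

The algorithm makes at most $2N+1$ oracle calls. If $\ell_k=0$, then $x_k$ minimizes both $f$ and $\overline f$ and is optimal, so we again set this case aside.

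**Property 5.** *Stage 1 gives $\hat L\le L$, $\hat W\le W+1$, and*

$$
f(\hat x)-f^*\le\frac{4\hat L\hat W(W+1)}{\sqrt N},\qquad\overline f(\hat x)\le\frac{2\hat L(W+1)}{\sqrt N}.
$$

*Proof.* Each step has squared length at most $(\eta+d_k/2)^2\le2\eta^2+d_k^2/2$. The subgradient inequalities therefore give

$$
\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-2\eta\,\frac{f(x_k)-f^*}{\ell_k}-\frac{d_k^2}2+2\eta^2. \tag{11}
$$

By (3),

$$
-2\eta\,\frac{f(x_k)-f^*}{\ell_k}\le2\eta\lambda^*d_k\le\frac{d_k^2}4+4\eta^2\lambda^{*2}.
$$

Substituting this into (11) and summing, for every $j\le N$,

$$
\|x_j-x^*\|^2+\frac14\sum_{k<j}d_k^2\le W^2+\frac12<(W+1)^2 .
$$

All iterates thus lie in the interior of the ball that defines $L$. Hence $\hat L\le L$ and $\hat W\le W+1$. By the Cauchy–Schwarz inequality, $\sum_{k<N}d_k\le2\sqrt N(W+1)$, and Jensen's inequality gives the bound on $\overline f(\hat x)$.

For the objective, note that $R^2-\|x_N-x^*\|^2\le2R\|x_N-x_0\|\le4R\hat W$. Summing (11) and applying Jensen's inequality,

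$$
f(\hat x)-f^*\le\frac{\hat L}{2\eta N}\Big(4R\hat W+\frac12\Big)\le\frac{4\hat L\hat W(W+1)}{\sqrt N}.\qquad∎
$$

**Property 6.** *Either some $y_k$ with $k<N$ satisfies $f(y_k)-f^*\le\epsilon$ and $\overline f(y_k)\le\epsilon$, or $\hat L\hat W^\varphi\le LR$.*

*Proof.* Suppose there is no such $y_k$. Then $\langle p_k,y_k-x^*\rangle>\epsilon$ for every $k<N$, so $p_k\ne0$ and

$$
\|y_{k+1}-x^*\|^2\le\|y_k-x^*\|^2-\epsilon^2/\|p_k\|^2 .
$$

Every $y_k$ is therefore within distance $R$ of $x^*$, which gives $\|p_k\|\le L$. Summing yields $N\epsilon^2\le L^2R^2$, which is the second alternative. ∎

If the second stage fails, then $\hat L\hat W$ is small enough for the first stage to have succeeded.

**Theorem 4.** *Under Assumptions 1, for every $N\ge1$, the output of Algorithm 2 satisfies*

$$
f(\bar x)-f^*\le\frac{4L(W+1)^\varphi}{\sqrt N},\qquad\overline f(\bar x)\le\frac{2L(W+1)^\varphi}{\sqrt N}.
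$$

*Proof.* By Property 5, $\epsilon\le L(W+1)^\varphi/\sqrt N$, and every candidate for $\bar x$ satisfies the violation bound. In the first alternative of Property 6, $f(\bar x)-f^*\le\epsilon$. In the second alternative,

$$
\hat L\hat W=\hat L^{1-1/\varphi}\big(\hat L\hat W^\varphi\big)^{1/\varphi}\le LR^{1/\varphi}.
$$

Since $f(\bar x)\le f(\hat x)$, Property 5 gives $f(\bar x)-f^*\le4L(W+1)^{1+1/\varphi}/\sqrt N$. Finally, $1+1/\varphi=\varphi$. ∎

For $K\ge3$ calls, take $N=\lfloor(K-1)/2\rfloor$. For smaller $K$, return $x_0$, whose errors are at most $LR$. Theorem 4 then matches Corollary 1 up to an absolute constant.

Restarting with $N=1,2,4,\dots$ removes the need to know $K$, at the cost of a constant factor. Both errors then fall below any level $\varepsilon$, which the method is not told, after $O\big(L^2(1+W)^{1+\sqrt5}/\varepsilon^2\big)$ calls. The corresponding exponent in [9, Corollary 1] is $6$.

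This improvement cannot be obtained from a sharper analysis of weighted dual averages.

**Property 7.** *Let $R>0$, $\lambda_0\ge0$ and $\sqrt K\ge(1+\lambda_0)R/2$. There is a problem in $\mathbb R^2$ with $\|x_0-x^*\|=R$, $\lambda^*=0$ and $L=\sqrt2$ on which $K$ iterations of [9, Algorithm 1], started at $[x_0;\lambda_0]$, give a gap of at least $(1+\lambda_0)R^2/(4\sqrt K)$.*

*Proof.* That algorithm sets

$$
[x_k;\lambda_k]=[x_0;\lambda_0]-\frac1{b_{k-1}}\sum_{i<k}\frac{F_i}{\|F_i\|},\qquad F_i=\big[g(x_i)+\lambda_i\overline g(x_i);\,-\overline f(x_i)\big],
$$

where $b_0=1$ and $b_{k+1}=b_k+1/b_k$, so that $b_{k-1}\ge\sqrt k$. It returns a convex combination of $x_0,\dots,x_K$.

Write $x=(y,z)$, take $x_0=0$, and set $\tau=(1+\lambda_0)R/(2\sqrt K)\le1$. Minimize $|y|+\tau(R-z)_+$ subject to $y=0$, which has the solution $x^*=(0,R)$. Use the same subgradient $\pm1$ of $|y|$ in $g$ and $\overline g$.

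Since $\lambda_i\ge\lambda_0$, we have $\|F_i\|\ge1+\lambda_0$. Hence $z_k\le\tau\sqrt k/(1+\lambda_0)\le R/2$ for all $k\le K$, and the gap is at least $\tau R/2$. ∎

This gap is quadratic in the initial primal-dual distance when $\lambda_0=0$, and cubic when $\lambda_0=R$.

## 6 Conclusion

For tuning-free methods, the exponent $3$ in the bound of [9] can be lowered to the golden ratio under the same assumptions, and no dimension-free bound has a smaller exponent. The obstruction is that a method cannot distinguish a nearby solution with a large multiplier from a distant solution with a zero multiplier. For monotone bounds of polynomial growth and sufficiently large $K$, this obstruction and the classical feasibility bound are the only ones.
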